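# Satisficing: How Much Worse Than Chance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bendor, Kumar and Siegel showed that when two actions occasionally trade places, satisficing beats a coin toss as long as they do so with probability below one half. We determine how far this extends to $m$ actions, for a fixed Markovian search rule and an exogenous environment. (1) Slow change is no safeguard: if local search has a drift and $m$ is large, $O(\log m)$ bad actions can hold the agent almost all the time. (2) For every irreducible search rule and every search probability $\theta<1$, the damage obeys a bound governed by the entropy of search. For unbiased search and fixed $\theta<1$, the worst ratio of the satisficer's failure rate to a random chooser's is

$$\frac{-\log(1-\theta)}{\theta}\cdot\frac{m}{\log m+\log\log m+O(1)}.$$

(3) A finite irreducible Markov environment keeps satisficing at least as good as chance, for all numbers of actions, failure probabilities and unbiased search rules, exactly when it is reversible and has no negative eigenvalue.

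**KEYWORDS:** satisficing, nonstationary environments, entropy, reversibility

## I. Introduction

Satisficing (Simon 1955) asks very little of a decision maker, and one might hope that so modest a rule would at least do no harm. Bendor, Kumar and Siegel (2009; henceforth BKS) give two reasons for this hope. In a stationary environment, unbiased search leads the agent to use actions in inverse proportion to their failure rates (their Proposition 3). And when two actions exchange payoff distributions with probability $s<\frac12$ per period, she picks the better one more often than not (their Proposition 5). It is natural to infer that unbiased search and slow change together make satisficing safe.

This paper shows that the inference is wrong and measures how wrong it can be. The main result is a lower bound on the amount of failure that an environment must contain in order to make a satisficer fail at a given rate. The bound covers every irreducible search rule, biased or not, provided that the agent has some inertia, and examples show that it is nearly exact. We also identify the Markov environments for which the guarantee of BKS survives.

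The comparison with random choice is called expediency in the theory of learning automata (Narendra and Thathachar 1974), where switching environments go back to Tsetlin (1961). Win-stay, lose-shift itself is due to Robbins (1952). The closest negative result is that of Blum and Dutz (2024), who show that an opponent can beat a deterministic, cyclically shifting win-stay, lose-shift player in nearly every round. Our agent may hesitate and may search at random, and our environment never observes her. Zhang, Zhu and Xie (2026) study satisficing under nonstationarity in another sense, as a regret criterion for designed algorithms.

Related mathematics appears in work on driven Markov processes. Maes, Netočný and Thomas (2010) show that varying the escape rates of a chain multiplies all its average flows by one common factor. We use their observation, and our main result bounds that factor in discrete time. Barato and Seifert (2016) drive a particle around a ring by rotating its transition rates, a device that our examples share. Katz et al. (2023) study the gain from small periodic perturbations of constant rates, and Massas and Margaliot (2026) show that periodic rates bring no gain in the ribosome flow model. Our bound allows variations of any size on any irreducible network.

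Section II sets out the model. Section III gives the example with slow change. Section IV presents the general bound and shows that it is sharp. Section V characterizes the safe environments, and Section VI concludes. All proofs are in the appendix.

## II. General Assumptions

One agent chooses among $m\ge2$ actions, or arms, in periods $t=0,1,\ldots$. Her choice in period $t$ is $X_t$. Two assumptions about her surroundings apply to every result.

- *Fixed Aspirations:* An arm fails when its payoff is below the agent's fixed aspiration level. Payoffs matter only through the probability $f_{j,t}\in[0,1]$ that arm $j$ fails in period $t$.
- *Exogenous Environment:* The array $(f_{j,t})$ may be deterministic or random. It is drawn independently of the agent's first action and does not respond to her behavior.

The agent is the one studied by BKS, and we keep their labels.

**(A1):** After a success the agent keeps her arm. After a failure she searches with probability $\theta\in(0,1]$ and otherwise keeps it.

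**(A2):** A search from arm $i$ ends at arm $j$ with probability $q_{i,j}$. The matrix $Q=(q_{i,j})$ is fixed and irreducible.

Both are in force throughout. We allow $q_{i,i}>0$, so a search may come up empty. The next assumption is used only where stated.

**(A3):** Search is *unbiased*: $q_{i,j}$ depends only on $j-i \pmod m$.

Let $\nu$ be the stationary distribution of $Q$. Under (A3) it is uniform. Define

$$L_T=E\sum_{t<T}f_{X_t,t},\qquad B_T=E\sum_{t<T}\sum_jf_{j,t},$$

and put $\ell=\limsup L_T/T$ and $b=\limsup B_T/T$. Thus $\ell$ is the satisficer's failure rate and $b$ is the average number of failing arms. An agent who chose uniformly at random would fail at the rate $r=b/m$. Logarithms are natural.

## III. Slow Change with Many Actions

Picture the arms on a circle and an agent who steps clockwise whenever she searches. One short stretch of arms is bad, and once in a long while the stretch moves clockwise. An agent inside it works her way to its front and stops just beyond, satisfied. That is exactly where the stretch goes next. If it advances at nearly her own average pace, she spends almost all her time inside it.

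To see what drives this example, call search **local** if it moves the agent from $j$ to $j+\xi \pmod m$. Here $\xi$ is a bounded integer-valued random step whose possible values have greatest common divisor one and whose law does not depend on $m$. Local search satisfies (A2) and (A3). Its **drift** is $\mu=E\xi$.

**Proposition 1:** Suppose search is local.

- **(i)** Let $\mu\ne0$. Fix failure probabilities $0\le f_{\rm good}<f_{\rm bad}\le1$ and a number $0<s<\theta|\mu|f_{\rm bad}$. There is a constant $C$ such that, for all large $m$, some finite Markov environment has the following properties. It switches with probability $s$ per period. In each state at most $C\log m$ arms are bad and the rest are good. From any start, the agent's expected long-run frequency of using a good arm is at most
$$\frac{2s}{\theta|\mu|(f_{\rm bad}-f_{\rm good})}.$$
- **(ii)** Let $\mu=0$. Then for every $m$ and every environment,
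$$\ell\le\frac{2}{2-\theta}\cdot\frac{E\xi^2}{E|\xi|}\cdot r.$$

Part (i) applies to the two normal payoff distributions used by BKS, whatever the gap between them. For instance, take clockwise search, $\theta=\frac12$, failure probabilities $0.1$ and $0.9$, and $s=0.001$, the value with which BKS illustrate good performance. With enough arms, a random chooser almost always picks a good one. The satisficer does so at most once in two hundred periods.

The construction needs more arms as $s$ falls, so its lesson is that no threshold on $s$ works for all $m$. Part (ii) shows that the drift is to blame. Without it, the ratio $\ell/r$ stays bounded however many arms there are.

## IV. The Worst Case for Arbitrary Search Rules

Could another search rule be trapped more cheaply? Search might circle within clusters of similar options, move rarely between clusters, or operate on many scales at once, and an environment could be tailored to any such structure. The next result covers all of these at once. Its leading term depends on $Q$ only through $\nu$.

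Let $h(z)=z\log z/(z-1)$ for $z>0$, with $h(1)=1$.

**Definition 1:** The **resistance** of a search rule is the unique positive solution $\kappa=\kappa(\nu)$ of

$$\kappa=\sum_j\nu_j\,h(\kappa/\nu_j).\tag{1}$$

The appendix checks that $\kappa$ is well defined, that $\kappa>1$, and that

$$\kappa>H(\nu)+\log\kappa,\qquad\text{where } H(\nu)=-\sum_j\nu_j\log\nu_j$$

is the entropy of search. For uniform $\nu$ we write $\kappa_m$. Equation (1) then reads $\kappa_m=\log(m\kappa_m)+1/m$, so

$$\kappa_m=\log m+\log\log m+o(1).$$

For $\theta<1$ put $\gamma=-\log(1-\theta)$. Let $\tau$ be the largest expected number of steps that a Markov chain with matrix $Q$ needs to reach one arm from another.

**Proposition 2:** If $\theta<1$, then for every search rule, environment, initial action and horizon,

$$L_T\le\frac{\gamma}{\theta}\cdot\frac{B_T}{\kappa}+\frac{\tau}{\theta}.$$

In particular, $b\ge(\theta/\gamma)\,\kappa\,\ell$.

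The factor $\theta/\gamma$ tends to one as $\theta\to0$. For a highly inertial agent, then, each failure that she suffers requires roughly $\kappa$ or more failures among the arms as a whole. The result also shows that when $\theta<1$ and good arms never fail, the order $\log m$ in Proposition 1(i) cannot be reduced.

Here is the intuition. An environment cannot see whether an inertial agent has left an arm. To reduce the chance that she lingers on arm $j$ to about $\nu_j$, it must keep that arm bad for a time proportional to $\log(1/\nu_j)$. Averaging over arms gives the entropy. This reasoning ignores her returns to arms that she has already left, so the proof proceeds differently, from the first-order conditions for a most damaging environment.

To state how sharp the bound is, let $R(m,\theta)$ be the supremum of $\ell/r$ over all unbiased search rules and all environments with $r>0$.

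**Proposition 3:**

- **(i)** Let $\nu$ be any strictly positive distribution, and let $\theta<1$ and $\eta>0$. There are a search rule with stationary distribution $\nu$ and a periodic environment for which $b=1$ and $\ell\ge1/(\kappa+1+\eta)$.
- **(ii)** For every $m$ and every $\theta<1$,
$$\frac{\gamma}{\theta}\cdot\frac{m}{\kappa_m+1+2\gamma}\;\le\;R(m,\theta)\;\le\;\frac{\gamma}{\theta}\cdot\frac{m}{\kappa_m}.$$
The lower bound is achieved by clockwise search with one bad arm at a time.
- **(iii)** $R(m,1)=m$.

Letting $\theta\to0$ in part (i), which uses rules with $q_{j,j}>0$, shows that no function of $\nu$ exceeding $\kappa+1$ can replace $\kappa$ in Proposition 2. Part (ii) gives the formula in the abstract. It also shows that clockwise search is asymptotically the most vulnerable unbiased rule.

The bounds are already close at moderate sizes. Let $m=1000$ and $\theta=\frac12$. A single arm that always fails, advancing one place every 13 periods, makes a clockwise satisficer fail 137 times as often as a random chooser. No unbiased rule and no environment can push the ratio to 153.

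Part (iii) is the deterministic trap behind the result of Blum and Dutz, included for comparison. Together with part (ii), it shows that any fixed amount of inertia improves the worst case by a factor of order $\log m$, and by no more.

## V. Environments in Which Satisficing Is Safe

We now ask what was special about the environment of BKS. Let the environment follow an irreducible Markov chain on a finite set, with transition matrix $K$ and stationary distribution $\sigma$. In state $e$, arm $j$ fails with probability $f_j(e)\in(0,1)$. Write $\bar f_j=\sum_e\sigma(e)f_j(e)$. Recall that $K$ is *reversible* if $\sigma(e)K(e,e')=\sigma(e')K(e',e)$ for all $e,e'$.

**Definition 2:** Given $\theta$, the chain $K$ is **safe** if $\ell\le r$ for every $m$, every unbiased search rule and all failure probabilities $f_j(e)\in(0,1)$.

**Proposition 4:** For every $\theta\in(0,1]$, the chain $K$ is safe if and only if it is reversible and has no negative eigenvalue. In that case every unbiased search rule satisfies the stronger inequality

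$$\ell\le\frac{m}{\sum_j1/\bar f_j}.\tag{2}$$

The chain of BKS is reversible, with eigenvalues $1$ and $1-2s$. Their threshold $s=\frac12$ is therefore the eigenvalue condition. The other condition could not appear in their model, because every irreducible two-state chain is reversible.

By their Proposition 3, the right side of (2) is the failure rate of a satisficer whose arms are frozen at their averages. In a safe environment, change never hurts her. This is so, for example, whenever the environment is reversible and each state persists with probability at least one half. An irreversible environment, however slowly it moves, makes some unbiased satisficer worse than chance on some problem.

## VI. Conclusion

With two actions and two environments, the speed of change decides whether satisficing beats chance. In larger problems direction matters as well. An environment that moves the way the agent searches can keep her on a vanishing fraction of bad arms. For an inertial agent, the entropy of search limits how cheaply this can be done.

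Propositions 2 and 3 leave an additive gap in the best possible resistance, of one unit in the limit $\theta\to0$. We do not know whether clockwise search is exactly the worst unbiased rule for each $m$. The analysis also holds aspirations fixed. Adjusting them would make failure probabilities depend on the agent's own history, which our proofs do not allow.

## Appendix

**Notation.** Distributions are row vectors and $\mathbf 1$ is a vector of ones. Given the environment, the agent's action is a Markov chain with transition matrices

$$P_t=I-A_t+A_tQ,\qquad A_t=\operatorname{diag}(a_{1,t},\ldots,a_{m,t}),$$

where $a_{j,t}=\theta f_{j,t}$. Symbols introduced within a proof are local to it.

We need some facts about $h$. From

$$h(z)=\int_0^1\frac{z}{1-x+xz}\,dx$$

we see that $h$ is strictly increasing and concave, and that $h(z)/z$ decreases strictly from $\infty$ to $0$. Dividing (1) by $\kappa$ therefore shows that it has exactly one positive solution. Since $\sum_j\nu_jh(1/\nu_j)>1$, that solution exceeds one. For $z>1$,

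$$h(z)=\log z+\frac{\log z}{z-1}\ge\log z+\frac1z\ge\log(1+z).\tag{3}$$

Substituting (3) in (1) gives $\kappa>H(\nu)+\log\kappa$.

**Proof of Proposition 1**

We record the agent's position as an integer, whose residue modulo $m$ is her arm.

**(i)** By reflection we may take $\mu>0$. Let $d=\lceil\theta\mu f_{\rm bad}/s\rceil-1$, so that $d\ge1$ and

$$\theta\mu f_{\rm bad}-s\le sd<\theta\mu f_{\rm bad}.$$

Let $Z_0=0$. Independently in each period, $Z_t$ increases by $d$ with probability $s$ and otherwise stays put. The bad arms are $Z_t-1,\ldots,Z_t-w \pmod m$, with $w$ chosen below. Put $Y_t=Z_t-X_t$. The agent is on a bad arm exactly when $Y_t \bmod m\in\{1,\ldots,w\}$.

The increments of $Y_t$ are bounded in absolute value by $\rho=d+\max|\xi|$. When the agent is on a bad arm, the increment $\Delta Y$ has a law that does not depend on $m$ or $w$, with mean $sd-\theta\mu f_{\rm bad}<0$. Hence there is an $\alpha>0$, independent of $m$, with $Ee^{\alpha\Delta Y}\le1$ on bad arms. Set

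$$w=\lceil2\alpha^{-1}\log m\rceil,\qquad c=\frac{m}{e^{\alpha w}-1}\le\frac{m}{m^2-1}.$$

Take $m$ so large that $w+\rho\le m$ and $ce^{\alpha\rho}\le s$.

Define $g(y)=c(e^{\alpha\min(y,w)}-1)$ for $0\le y\le m$, and extend it to all integers by $g(y+m)=g(y)+m$. Then $|g(y)-y|\le m$ everywhere, and $g(y)\le ce^{\alpha y}$ for all $y\le m$.

The expected increment of $g(Y_t)$ given $Y_t=y$ depends only on $y \bmod m$. If $1\le y\le w$, it is at most $ce^{\alpha y}-g(y)=c$. If $w-m<y\le0$, then $g(y)=0$ and it is at most $ce^{\alpha\rho}$. In both cases it is at most $s$. Therefore

$$sdT-\theta\mu L_T=E[Y_T-Y_0]\le sT+2m,$$

and so $\liminf L_T/T\ge f_{\rm bad}-2s/(\theta\mu)$. The expected number of periods spent on good arms is $(f_{\rm bad}T-L_T)/(f_{\rm bad}-f_{\rm good})$, which gives the claim.

**(ii)** Condition on the environment and let $p_{j,t}$ be the probability that the agent uses $j$ at $t$. Run two independent copies of the agent and let $W_t$ be the difference of their positions. Since $\mu=0$, this is a martingale, and

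$$E[W_{t+1}^2-W_t^2]=2\theta E\xi^2\sum_jf_{j,t}p_{j,t}.$$

Let $\psi$ be the piecewise linear function that agrees with $y^2/m$ at the multiples of $m$. It is convex and $0\le\psi(y)-y^2/m\le m/4$. For all integers $k$ and $y$,

$$\psi(km+y)\ge\psi(km)+2ky+|y|.$$

Thus the conditional expected increment of $\psi(W_t)$ is always nonnegative. When both copies use the same arm, it is at least the conditional mean of $|\Delta W|$.

Suppose both use arm $j$, and write $a=\theta f_{j,t}$. For independent steps, $E|\xi-\xi'|\ge E|\xi|$ by Jensen's inequality. The conditional mean of $|\Delta W|$ is therefore at least

$$[2a(1-a)+a^2]\,E|\xi|\ge(2-\theta)\theta f_{j,t}E|\xi|.$$

Sum the expected increments of $\psi(W_t)-W_t^2/m$ and average over environments. With $S_T=E\sum_{t<T}\sum_jf_{j,t}p_{j,t}^2$, we obtain

$$(2-\theta)\theta E|\xi|\,S_T\le\frac{2\theta E\xi^2}{m}L_T+\frac m4.$$

By Cauchy–Schwarz, $L_T^2\le B_TS_T$. Combining these inequalities, dividing by $T^2$ and taking upper limits proves (ii). QED.

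**Proof of Proposition 2**

*Step 1: Periodic schedules.* Fix $T$. A *schedule* is an array $\lambda_{j,t}\ge0$, $t\in\mathbb Z$, with period $T$ in $t$. It defines $a_{j,t}=1-e^{-\lambda_{j,t}}$ and hence $P_t$. Take a $T$-periodic sequence of distributions with $p_{t+1}=p_tP_t$. One exists, since $p_0$ can be any stationary distribution of $P_0\cdots P_{T-1}$. Define

$$\Lambda_j=\sum_{t=0}^{T-1}\lambda_{j,t},\qquad U_j=\sum_{t=0}^{T-1}a_{j,t}p_{j,t},\qquad \Lambda=\sum_j\Lambda_j,\qquad J=\sum_jU_j.$$

Summing $p_{t+1}-p_t=-p_tA_t(I-Q)$ over a period shows that $(U_1,\ldots,U_m)$ is invariant under $Q$. Thus, as in Maes, Netočný and Thomas (2010),

$$U_j=\nu_jJ.\tag{4}$$

Call a schedule *full* if every $\Lambda_j>0$. Each $P_t$ has a positive diagonal, so for a full schedule $P_0\cdots P_{T-1}$ is irreducible. The periodic distributions are then unique, strictly positive and continuous in $\lambda$. Moreover, the only $T$-periodic solution of $y_{t+1}=y_tP_t$ in vectors with coordinate sum zero is $y=0$.

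By (4), $J\le\Lambda_j/\nu_j$ for every $j$. Hence $J$ vanishes on schedules that are not full, and it is continuous on all of $[0,\infty)^{mT}$.

We claim that every schedule satisfies

$$\kappa J\le\Lambda.\tag{5}$$

Suppose not. Since $J\le T$, the continuous function $\kappa J-\Lambda$ attains a positive maximum, necessarily at a full schedule. Fix that schedule and an arm $j$. In Steps 2–4, the symbols $a_t,\lambda_t,p_t$ stand for the scalars $a_{j,t},\lambda_{j,t},p_{j,t}$.

*Step 2: A renewal equation.* For $n<t$, let $k(n,t)$ be the probability that an agent who searches from $j$ in period $n$ uses $j$ in none of the periods $n+1,\ldots,t$. This probability is nonincreasing in $t$ and does not depend on arm $j$'s own schedule. Because the schedule is full, it decays geometrically in $t-n$. Decomposing according to the last use of $j$ gives

$$p_t+\sum_{n<t}a_np_nk(n,t)=1.\tag{6}$$

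For $0\le n,t<T$, let $N_{n,t}$ be the sum of $k(n,t')$ over all $t'>n$ with $t'\equiv t \pmod T$. Let $D=\operatorname{diag}(a_0,\ldots,a_{T-1})$ and $p=(p_0,\ldots,p_{T-1})$. By periodicity, (6) says that $p(I+DN)=\mathbf 1^\top$.

The matrix $I+DN$ is invertible. To see this, suppose $x(I+DN)=0$ and extend $x$ periodically. For $i\ne j$, let $k_i(n,t)$ be the probability that the event defining $k(n,t)$ occurs and $X_t=i$. Define vectors $y_t$ by

$$y_t(j)=x_t,\qquad y_t(i)=\sum_{n<t}a_nx_nk_i(n,t)\quad(i\ne j).$$

They are periodic, and their coordinates sum to zero. The Markov property gives $y_{t+1}(i)=(y_tP_t)(i)$ for $i\ne j$. The same then holds for $i=j$, because both vectors have sum zero. By Step 1, $y=0$, so $x=0$.

*Step 3: The first-order condition.* Since $\det(I+ND)=\det(I+DN)$, there is a column vector $v$ with

$$(I+ND)v=\mathbf 1.\tag{7}$$

It satisfies

$$\sum_{t=0}^{T-1}a_tv_t=p(I+DN)Dv=pD(I+ND)v=pD\mathbf 1=U_j.\tag{8}$$

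Now vary arm $j$'s schedule, which leaves $N$ unchanged. Differentiating (6) gives $(dp)(I+DN)=-p(dD)N$. Since $D\mathbf 1=(I+DN)Dv$,

$$dU_j=p(dD)\mathbf 1+(dp)D\mathbf 1=p(dD)(\mathbf 1-NDv)=p(dD)v.$$

Hence $\partial U_j/\partial\lambda_t=(1-a_t)p_tv_t$. By (4), the function being maximized is $\kappa U_j/\nu_j-\Lambda$. Writing $c=\nu_j/\kappa$, we conclude that

$$(1-a_t)p_tv_t=c\qquad\text{whenever }a_t>0.\tag{9}$$

In particular, $a_tv_t\ge0$ for every $t$.

*Step 4: A concavity inequality.* Let $\phi(x)=h(x/c)$. This function is concave, and

$$(1-c/x)\phi(x)=\log(x/c)\qquad(x>0).\tag{10}$$

Put $\delta_n=\phi(p_n)-\phi((1-a_n)p_n)$. Fix $t$, and for $n\le t$ define

$$F_n=1-\sum_{n'<n}a_{n'}p_{n'}k(n',t).$$

Then $F_t=p_t$ by (6), and $F_n\to1$ as $n\to-\infty$. Since $k(n',t)\le k(n',n)$, equation (6) at date $n$ also gives $F_n\ge p_n$.

For $n<t$ we have $F_{n+1}=F_n-k(n,t)a_np_n$. Concavity, used first with $F_n\ge p_n$ and then with $0\le k(n,t)\le1$, yields

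$$\phi(F_n)-\phi(F_{n+1})\le\phi(p_n)-\phi\big(p_n-k(n,t)a_np_n\big)\le k(n,t)\delta_n.$$

Summing over $n<t$,

$$\phi(1)-\phi(p_t)\le\sum_{n<t}\delta_nk(n,t)=\sum_{n=0}^{T-1}\delta_nN_{n,t}\qquad(0\le t<T).$$

Multiply by $a_tv_t\ge0$ and sum over $t$. By (7) and (8),

$$U_j\phi(1)\le\sum_{t=0}^{T-1}\big[\delta_t(1-v_t)+a_tv_t\phi(p_t)\big].$$

Each bracket equals $\lambda_t$. If $a_t=0$, both are zero. Otherwise write $p_t^-=(1-a_t)p_t$. By (9), $v_t=c/p_t^-$ and $(1-a_t)v_t=c/p_t$. By (10), the bracket is then

$$\Big(1-\frac{c}{p_t}\Big)\phi(p_t)-\Big(1-\frac{c}{p_t^-}\Big)\phi(p_t^-)=\log\frac{p_t}{p_t^-}=\lambda_t.$$

We have shown that $\Lambda_j\ge U_j\phi(1)=J\nu_jh(\kappa/\nu_j)$ for every $j$. Summing over $j$ and using (1) gives $\Lambda\ge\kappa J$. This contradicts the positivity of the maximum and proves (5).

*Step 5: Arbitrary environments and starts.* Condition on the environment and repeat its first $T$ periods forever. This is a schedule with $\lambda_{j,t}=-\log(1-\theta f_{j,t})$, which is at most $\gamma f_{j,t}$ by convexity.

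Let $V_t(i)$ be the expected number of searches in periods $t,\ldots,T-1$ given $X_t=i$, and put $M_t=\mathbf 1-(I-Q)V_t$. Then $V_t=V_{t+1}+A_tM_{t+1}$, so

$$M_t=(I-A_t+QA_t)M_{t+1},\qquad M_T=\mathbf 1.$$

These matrices are nonnegative. Hence $M_0\ge0$, that is, $V_0\le\mathbf 1+QV_0$. For a Markov chain $(Z_n)$ with matrix $Q$, the process $n+V_0(Z_n)$ is therefore a submartingale with bounded increments. Stopping it on arrival at $j$ gives $V_0(i)\le V_0(j)+\tau$ for all $i,j$.

Since $J$ is an average of the entries of $V_0$, inequality (5) gives

$$V_0(i)\le J+\tau\le\frac\gamma\kappa\sum_{t<T}\sum_jf_{j,t}+\tau.$$

Average over the environment and the initial action. The left side becomes $\theta L_T$. QED.

**Proof of Proposition 3**

Let $\theta<1$ and $0<\varepsilon\le\min_j\nu_j$. Set $q_{j,j+1}=\varepsilon/\nu_j$ and $q_{j,j}=1-\varepsilon/\nu_j$, with indices modulo $m$. This rule is irreducible and has stationary distribution $\nu$.

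The environment runs through spells $j=1,\ldots,m$ and then repeats. Spell $j$ lasts $n_j$ periods, during which arm $j$ always fails and the other arms never do. Thus $b=1$. Choose $n_j$ to be the least integer for which

$$z_j:=(1-\theta\varepsilon/\nu_j)^{-n_j}\ge1+\kappa/\nu_j.$$

Define

$$\Phi=\Big(1+\sum_j\frac1{z_j-1}\Big)^{-1}\ge\Big(1+\frac1\kappa\Big)^{-1},\qquad \beta_j=\frac{\Phi}{z_j-1}.$$

Suppose that at the start of spell $j$ the agent uses $j$ with probability $\Phi+\beta_j=z_j\beta_j$ and each other arm $i$ with probability $\beta_i$. These numbers sum to one. The spell divides the probability of $j$ by $z_j$ and moves the remainder, $\Phi$, to arm $j+1$. The same description therefore holds at the start of spell $j+1$.

This is the periodic solution. The agent converges to it from any start, because the transition matrix over a full round is irreducible with a positive diagonal.

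A failure on arm $j$ moves the agent with probability $\theta\varepsilon/\nu_j$. Spell $j$ thus produces $\Phi\nu_j/(\theta\varepsilon)$ expected failures, and

$$\frac1\ell=\frac{\theta\varepsilon\sum_jn_j}{\Phi}\le\Big(1+\frac1\kappa\Big)\theta\varepsilon\sum_jn_j.\tag{11}$$

**(i)** Since $-\log(1-x)\ge x$, we have $n_j\le1+\frac{\nu_j}{\theta\varepsilon}\log(1+\kappa/\nu_j)$. By (3) and (1), $\theta\varepsilon\sum_jn_j\le\kappa+\theta\varepsilon m$. Take $\varepsilon$ small in (11).

**(ii)** The upper bound is Proposition 2 with uniform $\nu$. For the lower bound take $\nu_j=\varepsilon=1/m$, which is clockwise search. By (3) and (1),

$$n_j\le1+\frac{\log(1+m\kappa_m)}{\gamma}\le1+\frac{\kappa_m}{\gamma}.$$

Since $\kappa_m>1$, inequality (11) gives $1/\ell\le(\theta/\gamma)(\kappa_m+1+2\gamma)$. Here $r=1/m$.

**(iii)** Always $\ell\le b=mr$. Let $\theta=1$, let search be clockwise, and let a single always-failing arm advance one place per period. Once it reaches the agent she fails forever, so $\ell=1$ and $r=1/m$. QED.

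**Proof of Proposition 4**

Here $E$ denotes the average over environments with weights $\sigma$, and $K^*$ is the adjoint of $K$ in $L^2(\sigma)$. Reversibility means that $K^*=K$. Vectors indexed by arms, including $\mathbf 1$, are rows.

Because $0<\theta f_j(e)<1$, the joint chain of environment and arm is irreducible. Let $p(e)$ be the stationary distribution of the arm given $e$, and put $u_j(e)=\theta f_j(e)p_j(e)$. Stationarity is equivalent to

$$p=K^*\big[p-u(I-Q)\big],\tag{12}$$

and $\ell=E\sum_jf_jp_j$.

Under (A3), $Q$ is doubly stochastic. The map $y\mapsto y(I-Q)$ is invertible on vectors with sum zero. Write $v\mapsto vG$ for its inverse. If $v\ne0$ has sum zero and $y=vG$, then

$$vG\cdot v=\tfrac12\sum_{i,j}q_{i,j}(y_i-y_j)^2>0.\tag{13}$$

For a function $z$ from environments to vectors with sum zero, define

$$\Gamma(z)=E\big[(K^*z-z)G\cdot K^*z\big].$$

*Sufficiency.* Let $K$ be reversible, with eigenvalues $\rho_n\in[0,1]$ and real orthonormal eigenfunctions $\psi_n$. Expanding $z(e)=\sum_n\psi_n(e)v_n$ and using (13) gives

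$$\Gamma(z)=\sum_n\rho_n(\rho_n-1)\,v_nG\cdot v_n\le0.\tag{14}$$

Put $x=p-\mathbf 1/m$ and $z=x-u(I-Q)$. By (12), $x=K^*z$. Also $u(I-Q)=x-z$, so in each environment $u$ differs from $(x-z)G$ by a multiple of $\mathbf 1$. Hence $E[u\cdot x]=\Gamma(z)\le0$, which says that

$$E\sum_jf_jp_j^2\le\frac\ell m.$$

Averaging (12) gives $E[u](I-Q)=0$, so $E[f_jp_j]=\ell/m$ for every $j$. By Cauchy–Schwarz, $(\ell/m)^2\le\bar f_j\,E[f_jp_j^2]$. Dividing by $\bar f_j$ and summing,

$$\Big(\frac\ell m\Big)^2\sum_j\frac1{\bar f_j}\le\frac\ell m.$$

This is (2). The harmonic mean of the $\bar f_j$ is at most their arithmetic mean $r$, so $K$ is safe.

*Necessity.* We first show that if either condition fails, then $\Gamma(z)>0$ for clockwise search, some $m$ and some $z$.

If $K$ is reversible with a negative eigenvalue, take $z(e)=\psi(e)v$, where $\psi$ is a corresponding eigenfunction and $v\ne0$ has sum zero. The expansion in (14) gives $\Gamma(z)>0$.

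If $K$ is not reversible, then $K^*$ is not self-adjoint, so $E[\psi\,\overline{K^*\psi}]$ is non-real for some complex function $\psi$. Put $\zeta=E[(K^*\psi-\psi)\overline{K^*\psi}]$. After conjugating $\psi$ if necessary, $\operatorname{Im}\zeta>0$.

For $m\ge3$ let $\omega=\exp(2\pi\mathrm i/m)$ and $z_j(e)=\operatorname{Re}(\psi(e)\omega^j)$. Under clockwise search, $G$ multiplies the vector $(\omega^j)_j$ by

$$\frac1{1-\omega^{-1}}=\frac12-\frac{\mathrm i}2\cot\frac\pi m.$$

For complex $\alpha$ and $\alpha'$ we have $\sum_j\operatorname{Re}(\alpha\omega^j)\operatorname{Re}(\alpha'\omega^j)=\frac m2\operatorname{Re}(\alpha\overline{\alpha'})$. It follows that

$$\Gamma(z)=\frac m4\Big(\operatorname{Re}\zeta+\cot\frac\pi m\,\operatorname{Im}\zeta\Big),$$

which is positive for large $m$.

Now fix $m$ and $z$ with $\Gamma(z)>0$, and put $x=K^*z$ and $w=(x-z)G$. Choose $\beta\in(0,1)$ with $\theta\beta E|x|^2<\Gamma(z)$. Define

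$$p=\frac{\mathbf 1}m+\varepsilon x,\qquad u=\frac{\theta\beta}m\mathbf 1+\varepsilon w,\qquad f_j=\frac{u_j}{\theta p_j}.$$

For small $\varepsilon>0$, each $p(e)$ is a positive distribution and each $f_j(e)$ lies in $(0,1)$. Since $p-u(I-Q)=\mathbf 1/m+\varepsilon z$, equation (12) holds. Thus $p$ is the stationary solution for these failure probabilities, and $\ell=\beta$.

Finally, since $x$ and $w$ have sum zero,

$$r=\frac1mE\sum_j\frac{\beta+\varepsilon mw_j/\theta}{1+\varepsilon mx_j}=\beta+m\varepsilon^2\Big(\beta E|x|^2-\frac{\Gamma(z)}\theta\Big)+O(\varepsilon^3).$$

For small $\varepsilon$ this is less than $\beta=\ell$, so $K$ is not safe. QED.
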